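# Sharp Target-Free Generalization Bounds for Controllable Learning with Smooth Fusion Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable learner may score each input on $c$ task targets and let a test-time requirement decide how the scores are fused. Zhang, Zhang and Zhang (2025) proposed $\ell_\infty$-Lipschitz continuity as a route to generalization bounds that are nearly free of $c$. We determine how good a $c$-free bound can be when the fusion rule is also smooth.

Suppose the $c$ predictors are chosen freely from one class of $[-1,1]$-valued functions whose worst-case Rademacher complexity is at most $A/\sqrt n$ for all $n$, where $A\ge1$. Suppose the rule does not depend on the label, is $\ell_\infty$-Lipschitz, and has a gradient that is $\alpha$-Hölder from $\ell_\infty$ to $\ell_1$, where $0<\alpha\le1$. We prove that the best $c$-free Rademacher bound has exact order
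$$\min\Big\{1,\ (\ln\ln n)^{-\alpha}+(A^2/\ln\ln n)^{(1+\alpha)/2}\Big\}.$$
The upper bound holds for all such rules simultaneously. The lower bound uses one fixed rule and applies to every learning algorithm. Its first term is attained by thresholds on the real line. For norm-bounded linear predictors on shared fixed features and $\alpha=1$, the exact order is $1/\ln n$.

## 1. Introduction

Controllable learning allows a model to follow requirements that arrive after training. A recommender, for example, can predict many kinds of user response and combine them according to a preference supplied at test time. The number $c$ of task targets may be large, and the targets need not share a norm budget.

Zhang, Zhang and Zhang (2025), henceforth ZZZ, study generalization in this decoupled setting. They argue that $\ell_\infty$-Lipschitz continuity reduces the dependence on $c$ to logarithmic factors, and suggest that only a few important targets really matter. This raises two questions.

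1. Which regularity condition removes $c$ when the targets interact?
2. What rate in the sample size $n$ is then possible?

Lipschitz continuity alone is insufficient, because a maximum of $c$ linear predictors shatters $c$ points with constant margin. We show that any positive Hölder exponent for the gradient is sufficient, and we find the exact price. Our contributions are the following.

- **A lower bound.** One smooth rule, applied to $c$ thresholds, shatters $c$ points with margin of order $(\ln\ln c)^{-\alpha}$. Thus no $c$-free bound for smooth rules decays even as a power of $1/\ln n$.
- **A matching vector-contraction inequality.** For predictors from a common base class and label-independent smooth rules, we prove a bound with no dependence on $c$. It is optimal in both $n$ and $A$, up to a factor depending on $\alpha$.
- **The linear case.** For norm-bounded linear predictors on shared fixed features, and rules with Lipschitz gradient, the optimal $c$-free rate is $1/\ln n$.

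## 2. Related Work

**Vector contraction.** Maurer (2016) treats Euclidean Lipschitz rules. For $\ell_\infty$-Lipschitz rules, Foster and Rakhlin (2019) obtain a factor $\widetilde O(\sqrt c)$. Attias and Kontorovich (2024) bound the fat-shattering dimension by a quantity nearly linear in $c$, and Aiyer et al. (2026) study the scales at which such aggregation preserves learnability. None of these gives a nontrivial bound when $c\ge n$.

Bounds free of $c$ are classical for convex combinations (Schapire et al., 1998). Magen and Shamir (2023) obtain dimension-free sample complexity $\exp(\widetilde\Theta(\varepsilon^{-2}))$ for Euclidean Lipschitz functions of linear predictors that share a Frobenius norm budget. We know of no earlier $c$-free rate for general smooth rules with decoupled predictors.

**Smooth functions in the sup norm.** Wells (1969) showed that $c_0$ has no bump function with uniformly continuous derivative. Hájek (1998) and Choi, Hájek and Lee (2013) proved weak sequential continuity theorems for uniformly differentiable functions on $c_0$ and on $\mathcal L_\infty$-spaces. These are the qualitative antecedents of our upper bound, and our small-step walk descends from the arguments of Wells and Hájek.

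**Query complexity.** We borrow the duality between fractional block sensitivity and fractional certificates (Tal, 2013; Gilmer et al., 2016). We also borrow the idea of querying a certificate repeatedly until the certificate of the true input is exhausted (see Jain et al., 2020). Other borrowed steps are credited where they occur.

## 3. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $Q=[-1,1]^c$. The letters $C,\kappa$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change between occurrences.

### 3.1. Controllable Learning with Fused Targets

Let $\mathcal G$ be a nonempty *base class* of functions on $\mathcal X$. Target $j$ has a predictor $g_j\in\mathcal G$, and a *fusion rule* $\Phi:\mathbb R^c\to\mathbb R$ combines the scores. This gives the class
$$\Phi\circ\mathcal G^c=\{x\mapsto\Phi(g_1(x),\dots,g_c(x)):g_1,\dots,g_c\in\mathcal G\}.$$
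A task requirement $z$ may select both the rule and the predictors. A bound that is uniform over rules and predictors therefore covers all requirements at once.

### 3.2. Evaluation Metric

As in ZZZ, outputs $\boldsymbol f=(f_1,\dots,f_c)$ are evaluated by the surrogate weighted Hamming loss $\frac1c\sum_jv_j\ell_j(f_j(x),y_j)$. The weights are fixed with $|v_j|\le V$, each $\ell_j(\cdot,y_j)$ is $\mu$-Lipschitz, and the loss lies in $[0,M]$. We allow each output $f_j$ to fuse all the base scores. The expected and empirical risks are $R$ and $\widehat R_D$. The usual measurability conventions apply.

### 3.3. Complexity Measures

With independent uniform signs $\epsilon_i$, the worst-case Rademacher complexity is
$$\widetilde{\mathfrak R}_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(x_i).$$
We say that $\mathcal F$ *realizes $m$ points at level $\delta$* if its restriction to some $m$ points contains $\{0,\delta\}^m$.

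## 4. General Bounds for Smooth Fusion

We state the assumptions, then a structural lemma, and then the matching bounds. The longer proofs are in the appendix.

**Assumption 4.1.** The base class is *$A$-regular* for some $A\ge1$: its functions take values in $[-1,1]$, and $\widetilde{\mathfrak R}_k(\mathcal G)\le A/\sqrt k$ for all $k\ge1$.

**Assumption 4.2.** For some $\alpha\in(0,1]$, the rule belongs to the set $\mathcal S_\alpha^c$ of differentiable functions on $\mathbb R^c$ satisfying
$$\Phi(0)=0,\qquad\|\nabla\Phi(t)\|_1\le1,\qquad\|\nabla\Phi(s)-\nabla\Phi(t)\|_1\le\|s-t\|_\infty^\alpha .$$

The rule need not be convex, monotone or symmetric. Weighted averages and the soft maximum $\ln(\frac1c\sum_je^{t_j})$ qualify after multiplication by an absolute constant.

Let $\mathcal S_\alpha\circ\mathcal G$ be the union of $\Phi\circ\mathcal G^c$ over **all** $c$ and **all** $\Phi\in\mathcal S^c_\alpha$. For $n\ge16$, define
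$$\rho_\alpha(n,A)=\min\Big\{1,\ (\ln\ln n)^{-\alpha}+(A^2/\ln\ln n)^{(1+\alpha)/2}\Big\}.$$

**Lemma 4.3 (importance of targets).** *Let $\Phi\in\mathcal S^c_\alpha$ and $\gamma\in(0,1]$, and let $K\ge1$ be an integer. For each $s\in Q$ there is a probability measure $\pi_s$ on $[c]$ such that every $t\in Q$ with $\pi_s\{j:t_j\ne s_j\}<16^{-K}$ satisfies*
$$|\Phi(t)-\Phi(s)|+\gamma\|\nabla\Phi(t)-\nabla\Phi(s)\|_1\le C_\alpha(K^{-\alpha}+\gamma^{1+\alpha}).$$

This gives a precise form to the intuition about important targets in Remark 4.8 of ZZZ. Any set of targets of small importance can be overwritten with little effect, and the threshold for smallness does not involve $c$. The measure may, however, change completely from one input to another.

**Theorem 4.4 (upper bound).** *If $\mathcal G$ is $A$-regular, $\alpha\in(0,1]$ and $n\ge16$, then*
$$\widetilde{\mathfrak R}_n(\mathcal S_\alpha\circ\mathcal G)\le C_\alpha\,\rho_\alpha(n,A).$$

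**Theorem 4.5 (lower bound).** *For all $\alpha\in(0,1]$, $A\ge1$ and $n\ge16$, there are an $A$-regular class $\mathcal G$, a number $c\le Cn$ and a single rule $\Phi\in\mathcal S_\alpha^c$ such that*
$$\widetilde{\mathfrak R}_n(\Phi\circ\mathcal G^c)\ge\kappa\,\rho_\alpha(n,A).$$
*Moreover, every learner given $n$ examples has expected absolute loss at least $\kappa\rho_\alpha(n,A)$ on some distribution on which a member of $\Phi\circ\mathcal G^c$ has zero loss.*

**Corollary 4.6.** *In the setting of Theorem 4.4 and Section 3.2, with probability at least $1-\delta$ over $n$ i.i.d. examples, all $f_1,\dots,f_c\in\mathcal S_\alpha\circ\mathcal G$ satisfy*
$$R(\boldsymbol f)\le\widehat R_D(\boldsymbol f)+C_\alpha\mu V\rho_\alpha(n,A)+M\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* By subadditivity over $j$ and scalar contraction, the loss class has complexity at most $\mu V\widetilde{\mathfrak R}_n(\mathcal S_\alpha\circ\mathcal G)$. Apply Theorem 4.4, symmetrization and McDiarmid's inequality. ∎

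*Remark 4.7.* Fix $A$ and $\alpha$. In the worst case over $c$, base classes and rules, the number of examples needed for excess absolute loss $\varepsilon$ is therefore $\exp\exp\Theta(\varepsilon^{-1/\alpha})$ as $\varepsilon\to0$.

## 5. Bounds for Typical Base Classes

The first two results supply the two terms of Theorem 4.5. Throughout, $\alpha\in(0,1]$.

**Theorem 5.1 (thresholds).** *The class $\mathcal G=\{x\mapsto\mathbf 1[x\ge a]:a\in\mathbb R\}$ is $1$-regular. For every $c\ge16$ there is $\Phi\in\mathcal S^c_\alpha$ such that $\Phi\circ\mathcal G^c$ realizes $c$ points at level $\kappa(\ln\ln c)^{-\alpha}$.*

**Theorem 5.2 (finite classes).** *For all $A\ge1$ and $m\ge16$, there are a finite $A$-regular class $\mathcal G$, a number $c\le Cm$ and a rule $\Phi\in\mathcal S^c_\alpha$ such that $\Phi\circ\mathcal G^c$ realizes $m$ points at level $\kappa\min\{1,(A^2/\ln\ln m)^{(1+\alpha)/2}\}$.*

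Next, let $\mathcal G_d=\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$ on the unit ball of $\mathbb R^d$. This is the class of ZZZ when all targets use the same fixed feature map.

**Theorem 5.3 (linear predictors).**

*(i) For $d\ge c\ge2$, there is a nonnegative $\Phi\in\mathcal S^c_\alpha$ such that, for all $n$,*
$$\widetilde{\mathfrak R}_n(\Phi\circ\mathcal G_d^c)\ge\kappa(\ln c)^{-\alpha}\min\{1,\sqrt{c/n}\}.$$

*(ii) For all $d$ and all $n\ge16$,*
$$\widetilde{\mathfrak R}_n(\mathcal S_1\circ\mathcal G_d)\le\frac2{\ln n}+\sqrt2\,n^{-1/4}.$$

*Hence $\sup_d\widetilde{\mathfrak R}_n(\mathcal S_1\circ\mathcal G_d)=\Theta(1/\ln n)$.*

*Remark 5.4.* Lemma 4.4 and display (7) of ZZZ together would give $\mathrm{polylog}(nc)/\sqrt n$ for every bounded $\ell_\infty$-Lipschitz loss. Part (i) shows that this fails even for smooth losses.

The faulty step is in their display (7), which optimizes the separately constrained vectors $w_1,\dots,w_c$ as though they were one vector. For $\mathcal G_d$, their projection class has complexity at least $\frac1{nc}\sum_j\mathbb E|\sum_i\epsilon_{ij}|\ge1/\sqrt{2n}$, rather than order $1/\sqrt{nc}$. Their rate for the unfused weighted Hamming loss with fixed features remains valid, because scalar contraction applies to each target.

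## 6. Discussion

**Both structural restrictions are needed.** Suppose the rule could depend arbitrarily on the label. Then the linear rules $\Phi_y(t)=t_y$, with constant predictors in $\{0,1\}$, would realize $c$ examples at level $1$.

Nor does it suffice to give each target its own regular class. The construction for Theorem 5.2 with $\gamma=1$ realizes arbitrarily many points at a constant level, although each target ranges over at most two functions.

**More derivatives do not restore a logarithmic rate.** The $j$-th derivative of the soft maximum in Appendix B.1 is $\lambda^{j-1}$ times a joint cumulant of bounded variables. By the chain rule, the function $\Psi$ in the threshold construction has its first $k$ derivatives bounded by $O_k(\lambda^{k-1})$, as multilinear forms on $\ell_\infty$. Requiring these derivatives to be bounded by $1$ therefore still leaves a lower bound $\Omega_k((\ln\ln n)^{-(k-1)})$.

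## 7. Conclusion

For decoupled predictors from a common regular class, Hölder smoothness of a label-independent fusion rule removes the number of targets from the generalization bound. The optimal rate is a power of $1/\ln\ln n$, and thresholds already force it. For linear predictors we found the exact rate when $\alpha=1$. Whether their lower bound $(\ln n)^{-\alpha}$ is sharp for $\alpha<1$ remains open.

## A. Appendix: Proofs of the General Bounds

### A.1. Preliminaries

A class *$\tau$-shatters* $x_1,\dots,x_k$ if there are witnesses $r_i$ such that, for every $b\in\{\pm1\}^k$, some member $f$ has $b_i(f(x_i)-r_i)\ge\tau$ for all $i$. The largest such $k$ is $\mathrm{fat}_\tau$.

Assumption 4.2 gives the Taylor estimate
$$|\Phi(s+v)-\Phi(s)-\langle\nabla\Phi(s),v\rangle|\le\|v\|_\infty^{1+\alpha}.\tag{1}$$

**Lemma A.1** (a weak form of Anthony and Bartlett, 1999, Theorem 12.8). *Let $\tau\in(0,1]$ and $d\ge1$. If a class of $[-1,1]$-valued functions has $\mathrm{fat}_{\tau/4}\le d$, then its restriction to any $k$ points has a sup-norm $\tau$-cover of size at most $\exp(Cd\ln^2(2k/\tau))$.*

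Let $\mathcal G^*=\{g\mapsto g(x):x\in\mathcal X\}$ be the dual class. The next argument is that of Assouad (1983), extended to real values as in Kleer and Simon (2023).

**Lemma A.2.** *If $\mathcal G$ is $A$-regular and $\tau\in(0,1]$, then $\mathrm{fat}_\tau(\mathcal G)\le A^2/\tau^2$ and $\mathrm{fat}_\tau(\mathcal G^*)\le\exp(CA^2/\tau^2)$.*

*Proof.* Shattering $k$ points forces $\tau\le\widetilde{\mathfrak R}_k(\mathcal G)\le A/\sqrt k$, which is the first claim.

Suppose $\mathcal G^*$ $\tau$-shatters $N$ functions. At least $\tau N/3$ of their witnesses lie in one interval of length $\tau$. Call its midpoint $r$. If $2^k\le\tau N/3$, index $2^k$ of these functions as $g_b$, with $b\in\{\pm1\}^k$. For each $i\le k$, some $x_i$ satisfies $b_i(g_b(x_i)-r)\ge\tau/2$ for all $b$. The first claim gives $k\le4A^2/\tau^2$. Hence $N\le(6/\tau)2^{4A^2/\tau^2}$. ∎

**Lemma A.3** (standard). *If $\mathcal F$ realizes $m$ points at level $\delta$, then $\widetilde{\mathfrak R}_n(\mathcal F)\ge\frac\delta4\min\{1,\sqrt{m/n}\}$. If also $n\le m/2$, every learner has expected absolute loss at least $\delta/4$ on some realizable distribution.*

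*Proof.* Spread the sample evenly over $m'=\min(m,n)$ of the points, so each occurs at least $n/(2m')$ times. Khintchine's inequality gives complexity at least $\frac{\delta}{2n}m'\sqrt{n/(4m')}$.

For the second claim, draw inputs uniformly from the $m$ points and draw the labeling uniformly from $\{0,\delta\}^m$. A test point is unseen with probability at least $1/2$. Any prediction there has expected error at least $\delta/2$. ∎

### A.2. Proof of Lemma 4.3

**Proof Sketch.** A random walk with small steps barely changes the mean of a smooth function, yet it can hide one large perturbation among many with bounded overlap. A recursion removes the overlap condition. The minimax theorem then produces the measure.

Define
$$J=(\Phi,\gamma\nabla\Phi),\qquad d_\gamma(s,t)=\|J(s)-J(t)\|_1,\qquad\eta_K=K^{-\alpha}+\gamma K^{-\alpha^2/(1+\alpha)}.$$
With $h=K^{-\alpha/(1+\alpha)}$ we have $\gamma h^\alpha\le\max(\gamma,h)^{1+\alpha}$, so $\eta_K\le2(K^{-\alpha}+\gamma^{1+\alpha})$. It therefore suffices to bound $d_\gamma$ by $C_\alpha\eta_K$.

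Let $m=4^K$. Let $\omega$ consist of $m$ independent blocks of $K$ uniform signs, and let $\xi_i$ be the average of block $i$. Write $\xi^i$ for the vector $\xi$ with its $i$-th entry replaced by $1$.

**Step 1: Hölder maps into $\ell_1$.** We claim that if $Y:[-1,1]^m\to\mathbb R^N$ satisfies $\|Y(u)-Y(u')\|_1\le B\|u-u'\|_\infty^\alpha$, then
$$\frac1m\sum_{i=1}^m\mathbb E\|Y(\xi^i)-Y(\xi)\|_1\le16BK^{-\alpha}.\tag{2}$$
This estimate is in the spirit of metric cotype (Mendel and Naor, 2008).

The map $y\mapsto(\mathbf 1_{(-\infty,y_k]}-\mathbf 1_{(-\infty,0]})_{k\le N}$ takes values in the Hilbert space $L_2(\mathbb R)^N$. It turns $\ell_1$ distances into squared distances. Let $Z(\omega)$ be the image of $Y(\xi)-Y(0)$. Then $\|Z\|^2\le B$.

In every block, independently, resample one uniformly chosen sign. Let $\bar Z(\omega)$ be the expected value of $Z$ after this operation. The operation moves $\xi$ by at most $2/K$ in sup norm, so
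$$\|\bar Z(\omega)-Z(\omega)\|^2\le2BK^{-\alpha}\quad\text{for every }\omega.$$

Within one block, the operation multiplies a Walsh character of degree $l$ by $1-l/K$. A character involving exactly $k$ blocks is therefore multiplied by a number in $[0,(1-1/K)^k]$. Let $\omega^{(i)}$ be $\omega$ with the whole of block $i$ resampled. Parseval's identity gives
$$\sum_i\mathbb E\|\bar Z(\omega^{(i)})-\bar Z(\omega)\|^2\le2B\max_{k\ge1}k(1-1/K)^{2k}\le BK.$$

The new block is all ones with probability $2^{-K}$, independently of $\omega$. Conditioning each summand on this event bounds the sum by $2^KBK$. Now pass from $Z$ to $\bar Z$ and back, using $\|a+b+e\|^2\le3(\|a\|^2+\|b\|^2+\|e\|^2)$. The left side of (2) is at most $12BK^{-\alpha}+3BK2^{-K}$. Since $K^22^{-K}\le9/8$, (2) follows.

**Step 2: perturbations with bounded overlap.** We claim that if $v^1,\dots,v^m\in\mathbb R^c$ satisfy $\sum_i|v^i_j|\le8$ for each $j$, then for every $s$,
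$$\frac1m\sum_id_\gamma(s+v^i,s)\le C\eta_K.\tag{3}$$

Put $Wu=\sum_iu_iv^i$, so that $\|Wu\|_\infty\le8\|u\|_\infty$. Let $\zeta$ be either $W\xi$ or $W(\xi-\xi_ie_i)$. In both cases $\zeta$ is a sum of $K$ independent centered vectors of sup norm at most $8/K$. Applying (1) to each increment shows that the function $F(b)=\mathbb E\Phi(b+\zeta)-\Phi(b)$ satisfies $|F|\le64K^{-\alpha}$ everywhere.

The gradient of $F$ has Hölder constant at most $2$. Thus, for $\|w\|_\infty\le1$ and $h$ as above,
$$h|\langle\nabla F(b),w\rangle|\le128K^{-\alpha}+2h^{1+\alpha}=130h^{1+\alpha}.$$
It follows that $\|\mathbb EJ(b+\zeta)-J(b)\|_1\le130\eta_K$ for every $b$.

Set $Y(u)=J(s+Wu)$. Then $\mathbb EY(\xi)$ is within $130\eta_K$ of $J(s)$, and $\mathbb EY(\xi^i)$ is within $130\eta_K$ of $J(s+v^i)$. The map $Y$ satisfies the hypothesis of Step 1 with $B=24$. Hence (2) implies (3).

**Step 3: arbitrary sparse random perturbations.** For the fixed $\Phi$ and $\gamma$, let $\psi(K)$ be the supremum of $\mathbb Ed_\gamma(T,s)$ over all $s\in Q$ and all finitely supported random $T\in Q$ with
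$$\max_j\Pr(T_j\ne s_j)\le16^{-K}.$$

Take independent copies $T^1,\dots,T^m$ of such a $T$. Call $j$ *crowded* if at least five copies differ from $s$ at $j$. Obtain $\widetilde T^i$ from $T^i$ by resetting every crowded coordinate $j$ to $s_j$. The vectors $\widetilde T^i-s$ always satisfy the hypothesis of Step 2.

Now condition on $T^i$. The reset changes its $j$-th coordinate only if at least four other copies differ from $s$ there. This has probability at most $(m16^{-K})^4=16^{-2K}$. Using $T^i$ as the base point gives $\mathbb Ed_\gamma(\widetilde T^i,T^i)\le\psi(2K)$. Averaging the triangle inequality over $i$, we obtain
$$\psi(K)\le\psi(2K)+C\eta_K.$$
Since $d_\gamma\le4$ on $Q$, we have $\psi(K)\le4c\,16^{-K}\to0$. Iterating therefore yields
$$\psi(K)\le C\sum_{l\ge0}\eta_{2^lK}\le C_\alpha\eta_K.\tag{4}$$

**Step 4: duality.** Fix $s$. Call $t\in Q$ *bad* if $d_\gamma(t,s)$ exceeds the right side of (4). Let $\mathcal E$ be the finite family of sets $\{j:t_j\ne s_j\}$ with $t$ bad. If $\mathcal E$ is empty, any measure works. Otherwise the minimax theorem gives
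$$\max_\pi\min_{E\in\mathcal E}\pi(E)=\min_\lambda\max_j\Pr_{E\sim\lambda}(j\in E),$$
where $\pi$ and $\lambda$ range over distributions on $[c]$ and on $\mathcal E$.

If this value were below $16^{-K}$, we could draw $E$ from an optimal $\lambda$ and let $T$ be a fixed bad point associated with $E$. That would contradict (4). So an optimal $\pi$ serves as $\pi_s$. ∎

### A.3. Proof of Theorem 4.4

**Proof Sketch.** Two score vectors obey a first-order expansion unless they disagree on targets important to both. We split the sample recursively until such an expansion holds on each cell. Every split uses fresh importance mass, which bounds the depth independently of $c$. We then count the possible partitions.

Put $L=\ln\ln n$, and let $\beta\in(0,1)$ be a small absolute constant, fixed in Step 4. If $\beta L<A^2$, the theorem is trivial, because $|\Phi|\le1$ on $Q$ and $\rho_\alpha\ge\beta$. Otherwise set
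$$K=\lfloor\beta L\rfloor\ge1,\qquad\gamma=A/\sqrt{\beta L}\le1,\qquad\eta=K^{-\alpha}+\gamma^{1+\alpha},$$
$$p=\tfrac12\,16^{-K},\qquad r=3/p,\qquad\tau=p/(4r),\qquad q=\lceil2\tau^{-1}\ln n\rceil .$$
Then $\eta\le C\rho_\alpha(n,A)$. We write $\lesssim$ for inequality up to a factor $C_\alpha$.

Fix a sample $x_1,\dots,x_n$. In Steps 1–3, also fix $c$, $\Phi$ and $\boldsymbol g=(g_1,\dots,g_c)$, and put $t^i=\boldsymbol g(x_i)$.

**Step 1: compatible score vectors.** Let $[\cdot]_\gamma$ denote coordinatewise clipping to $[-\gamma,\gamma]$. For $s,t\in Q$, define
$$\Delta(s,t)=\{j:|s_j-t_j|>\gamma\},\qquad\nu_s(j)=\tfrac12\big(\pi_s(j)+|\partial_j\Phi(s)|\big).$$
Each $\nu_s$ has total mass at most $1$. Call $s$ and $t$ *compatible* if
$$\sum_{j\in\Delta(s,t)}\min\{\nu_s(j),\nu_t(j)\}<p.$$
We claim that compatible vectors satisfy
$$|\Phi(t)-\Phi(s)-\langle\nabla\Phi(s),[t-s]_\gamma\rangle|\lesssim\eta,\tag{5}$$
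$$\gamma\|\nabla\Phi(t)-\nabla\Phi(s)\|_1\lesssim\eta,\qquad\gamma\sum_{j\in\Delta(s,t)}|\partial_j\Phi(s)|\lesssim\eta.\tag{6}$$

Let $v=[t-s]_\gamma$. If $j\in\Delta(s,t)$ and $\pi_s(j)\le\pi_t(j)$, set $(s'_j,t'_j)=(t_j-v_j,t_j)$. For all other $j$, set $(s'_j,t'_j)=(s_j,s_j+v_j)$. Then $s',t'\in Q$ and $t'-s'=v$. Moreover,
$$\pi_s\{j:s'_j\ne s_j\}+\pi_t\{j:t'_j\ne t_j\}=\sum_{j\in\Delta(s,t)}\min\{\pi_s(j),\pi_t(j)\}<16^{-K}.$$
Lemma 4.3 gives $d_\gamma(s,s')\lesssim\eta$ and $d_\gamma(t,t')\lesssim\eta$. Applying (1) and the Hölder condition to the pair $s',t'$ proves (5) and the first half of (6).

For the second half, use
$$|\partial_j\Phi(s)|\le\min\{|\partial_j\Phi(s)|,|\partial_j\Phi(t)|\}+|\partial_j\Phi(s)-\partial_j\Phi(t)|.$$
By compatibility, the minima sum over $\Delta(s,t)$ to less than $16^{-K}\le\eta$. This proves the claim.

Now suppose that $s$ and $u$ are both compatible with some $t$. Add (5) for $(s,t)$ and for $(t,u)$, and use (6) to replace $\nabla\Phi(t)$ by $\nabla\Phi(s)$. The vectors $[t-s]_\gamma+[u-t]_\gamma$ and $[u-s]_{2\gamma}$ agree outside $\Delta(s,t)\cup\Delta(t,u)$, and differ by at most $4\gamma$ on it. Applying (6) to both pairs gives
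$$|\Phi(u)-\Phi(s)-\langle\nabla\Phi(s),[u-s]_{2\gamma}\rangle|\lesssim\eta.\tag{7}$$

**Step 2: splitting the sample.** Fix a minimal sup-norm $\gamma/8$-cover $\widehat{\mathcal G}\subset\mathbb R^n$ of $\mathcal G$ on the sample. A *slab* is a set $\{i:\hat g_i\in I\}$, with $\hat g\in\widehat{\mathcal G}$ and $I$ an interval. The slabs do not depend on $c$, $\Phi$ or $\boldsymbol g$. There are at most $(n+1)^2|\widehat{\mathcal G}|$ of them, so Lemmas A.1 and A.2 give
$$\ln(\#\text{slabs})\le C(A^2/\gamma^2)\ln^2(16n/\gamma).\tag{8}$$

Let $\nu$ be any measure on $[c]$ of mass at most $1$. We claim that $[n]$ can be covered by at most $N$ *boxes*, each an intersection of $q$ slabs, such that
$$\nu(\Delta(t^i,t^{i'}))\le\tau\quad\text{whenever }i,i'\text{ share a box}.\tag{9}$$
Here $N$ is defined by $\ln N=e^{CA^2/\gamma^2}\ln^2(16q/\gamma)$.

To see this, increase $\nu$ to a probability measure and draw $j_1,\dots,j_q$ independently from it. A given set of mass above $\tau$ is missed with probability at most $n^{-2}$. So some choice of $j_1,\dots,j_q$ meets every set $\Delta(t^i,t^{i'})$ of mass above $\tau$.

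By Lemmas A.1 and A.2 applied to $\mathcal G^*$, the vectors $(g_{j_l}(x))_{l\le q}$ have a sup-norm $\gamma/8$-cover with at most $N$ centers. Let $\hat g^l\in\widehat{\mathcal G}$ approximate $g_{j_l}$. To each center $b$ associate the box
$$\{i:|\hat g^l_i-b_l|\le\gamma/4\text{ for all }l\le q\}.$$
These boxes cover $[n]$. Within one box, each $g_{j_l}$ varies by at most $3\gamma/4$. Thus $\Delta(t^i,t^{i'})$ misses every $j_l$, which proves (9).

**Step 3: a tree of bounded depth.** Call $U\subseteq[n]$ *tame* if any two vectors in $\{t^i:i\in U\}$ are both compatible with some vector in that set.

Grow a tree from the root $[n]$, with tame nodes as leaves. A node $U$ that is not tame has two vectors $s,\tilde s$ such that every vector of $U$ is incompatible with at least one of them. Its children are the nonempty intersections of $U$ with the boxes for $\nu=(\nu_s+\nu_{\tilde s})/2$.

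We claim that the depth is less than $r$. Suppose there is a path $U_0\supseteq\dots\supseteq U_r$, and take a vector $t$ from $U_r$. For each $k<r$, one of the two vectors chosen at $U_k$ is incompatible with $t$. Call it $s^k$, and put $E_k=\Delta(s^k,t)$.

For $k<l<r$, both $s^l$ and $t$ come from $U_{k+1}$. So (9) gives $\nu_{s^k}(E_l)\le2\tau$. Consequently,
$$\nu_t\Big(E_k\setminus\bigcup_{k<l<r}E_l\Big)\ge\sum_{j\in E_k}\min\{\nu_{s^k}(j),\nu_t(j)\}-2r\tau\ge\frac p2.$$
These $r$ sets are disjoint. Hence $\nu_t$ has mass at least $rp/2=3/2$, a contradiction.

The tree therefore has at most $N^r$ leaves. They cover $[n]$, and each is an intersection of at most $rq$ slabs. By (7), on each leaf $\Phi\circ\boldsymbol g$ is uniformly within $C_\alpha\eta$ of a member of
$$\mathcal H=\Big\{x\mapsto b+\sum_ja_j[g_j(x)-s_j]_{2\gamma}:\ |b|\le1,\ \|a\|_1\le1,\ |s_j|\le1,\ g_j\in\mathcal G\Big\},$$
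where the sums may have any finite length.

**Step 4: counting partitions.** Since $\beta L\ge1$, each of $r$, $1/\tau$ and $e^{CA^2/\gamma^2}$ is at most $e^{C_0\beta L}$, with $C_0$ absolute. Take $\beta\le1/(4C_0)$. All three are then at most $(\ln n)^{1/4}$. We also have $q\le3(\ln n)^{5/4}$ and $\gamma^{-2}\le A^2/\gamma^2\le L$.

Together with (8), this gives
$$\ln(N^r)\le C\sqrt{\ln n}\,L^2,\qquad rq\ln(\#\text{slabs})\le C(\ln n)^4,$$
with constants independent of $\beta$. Because $L\ge1/\beta$, decreasing $\beta$ makes $n$ exceed any required absolute constant. We may thus assume that $N^r\le n^{1/4}$ and $rq\ln(\#\text{slabs})\le n^{1/4}$.

List the leaves, with repetitions, in a list of length $\lfloor n^{1/4}\rfloor$. Assign each index to the first leaf containing it. The resulting partition belongs to a family $\Pi$ that does not depend on $c$, $\Phi$ or $\boldsymbol g$. Every member of $\Pi$ has at most $n^{1/4}$ cells, and $\ln|\Pi|\le\sqrt n$.

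**Step 5: the Rademacher bound.** On a cell $U$ of size $k$, scalar contraction gives
$$\mathbb E\sup_{g\in\mathcal G,\,|s|\le1}\sum_{i\in U}\epsilon_i[g(x_i)-s]_{2\gamma}\le(A+1)\sqrt k.$$
Centering at one fixed member shows that the same supremum with absolute values has expectation at most $2(A+1)\sqrt k+2\sqrt k$. Including the offset $b$, we get $\mathbb E\sup_{h\in\mathcal H}\sum_{i\in U}\epsilon_ih(x_i)\le7A\sqrt k$.

For $P\in\Pi$, define
$$Z_P=\sum_{U\in P}\sup_{h\in\mathcal H}\sum_{i\in U}\epsilon_ih(x_i).$$
Cauchy–Schwarz gives $\mathbb EZ_P\le7An^{5/8}$. Since $|h|\le3$, changing one sign changes $Z_P$ by at most $6$. So $Z_P-\mathbb EZ_P$ is sub-Gaussian with variance proxy $9n$, and
$$\mathbb E\max_{P\in\Pi}Z_P\le7An^{5/8}+\sqrt{18n\ln|\Pi|}.$$

The Rademacher complexity of $\mathcal S_\alpha\circ\mathcal G$ on the sample is therefore at most
$$C_\alpha\eta+7An^{-3/8}+5n^{-1/4}.$$
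As $A\le\sqrt L$, the last two terms are $O(1/L)$, and $1/L\le\rho_\alpha(n,A)$. ∎

### A.4. Proof of Theorem 4.5

Use Theorem 5.1 with $c=2n$ or Theorem 5.2 with $m=2n$, whichever gives the larger level. That level is at least $\kappa\rho_\alpha(n,A)$. Both conclusions follow from Lemma A.3. ∎

## B. Appendix: Proofs for Typical Base Classes

### B.1. Smooth Conjunctions

Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[3/8,\infty)$.

A *pattern* is an assignment $b\in\{0,1\}^S$ on a nonempty set $S\subseteq[c]$. Suppose $|S|\le q$, where $q\ge2$. Put $\lambda=8\ln q$. Let $v_j(t)=t_j$ if $b_j=0$, and $v_j(t)=1-t_j$ if $b_j=1$. Define
$$\varphi_b(t)=\theta\Big(\frac1\lambda\ln\sum_{j\in S}e^{\lambda v_j(t)}\Big).$$
Then $\varphi_b(t)=1$ when $t$ agrees with $b$ on $S$. Its support lies in $\{t:v_j(t)\le3/8\text{ for all }j\in S\}$.

Up to coordinate signs, the gradient of the inner function is a probability vector, and its Hessian is $\lambda$ times a covariance form. Hence
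$$\|\nabla\varphi_b\|_1\le C,\qquad|D^2\varphi_b[u,w]|\le C\lambda\|u\|_\infty\|w\|_\infty.$$

Two patterns *conflict* if they assign opposite values to some coordinate. Their functions then have disjoint closed supports. A sum $\Psi$ over any number of pairwise conflicting patterns therefore obeys the same derivative bounds. In particular,
$$\|\nabla\Psi(s)-\nabla\Psi(t)\|_1\le C\min\{1,\lambda\|s-t\|_\infty\}\le C\lambda^\alpha\|s-t\|_\infty^\alpha.\tag{10}$$

### B.2. Proof of Theorem 5.1

**Proof Sketch.** Binary search identifies a sorted bit vector from about $\log c$ entries. Checking those entries smoothly costs only the logarithm of their number.

On $k$ sorted points, the supremum over thresholds is at most the maximum of a $k$-step simple random walk. By the reflection principle, its expectation is at most $\sqrt k$. So $\mathcal G$ is $1$-regular.

For $0\le k\le c$, let $s^k$ consist of $k$ ones followed by $c-k$ zeros. Binary search determines $k$ by reading at most $q=\lceil\log_2(c+1)\rceil$ entries of $s^k$. Let $b(k)$ be the pattern it reads. Distinct patterns conflict at the first query where the two searches diverge.

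Set $\Psi=\sum_{k\text{ odd}}\varphi_{b(k)}$. Then $\Psi(s^k)=k\bmod2$, and in particular $\Psi(0)=0$. By (10), the rule $\Phi=\delta\Psi$ belongs to $\mathcal S^c_\alpha$ for $\delta=\kappa(\ln\ln c)^{-\alpha}$.

Given $y\in\{0,1\}^c$, put $k_0=0$. Choose $k_i\in\{k_{i-1},k_{i-1}+1\}$ with parity $y_i$. Give target $j$ the threshold $a_j=\min\{i:k_i\ge j\}$, or $c+1$ if there is no such $i$. Then $\boldsymbol g(i)=s^{k_i}$, so $\Phi(\boldsymbol g(i))=\delta y_i$ for all $i\in[c]$. ∎

### B.3. Proof of Theorem 5.2

We place bumps on a code, as in Feldman (2016) and Magen and Shamir (2023).

Let $d=\lceil32\ln m\rceil$. Hoeffding's inequality and a union bound give points $x^1,\dots,x^m\in\{\pm1\}^d$ with $\|x^i-x^{i'}\|_2^2\ge d$ for $i\ne i'$. Put
$$\gamma=\min\Big\{1,\ A/\sqrt{2\ln(d+2)}\Big\}.$$
On $\{\pm1\}^d$, let $\mathcal G$ consist of the $d$ functions $x\mapsto\gamma x_l$ and the constants $0$ and $\gamma$. Massart's finite class lemma shows that $\mathcal G$ is $A$-regular.

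With $c=d+m$, define
$$\Psi(u,w)=\sum_{i=1}^m\theta\big(4\|u-x^i\|_2^2/d\big)\,\theta(1-w_i),\qquad(u,w)\in\mathbb R^d\times\mathbb R^m.$$
The summands have disjoint supports, and $\Psi(0)=0$.

On the support of the $i$-th summand, the first two derivatives of $\|u-x^i\|_2^2/d$ have norm at most $2$ as forms on $\ell_\infty$. So the first two derivatives of $\Psi$ are bounded by an absolute constant. It follows that $\Phi(t)=\kappa\gamma^{1+\alpha}\Psi(t/\gamma)$ belongs to $\mathcal S^c_\alpha$.

Given $y\in\{0,1\}^m$, use the $d$ scaled coordinates followed by the constants $\gamma y_1,\dots,\gamma y_m$. The output at $x^i$ is $\kappa\gamma^{1+\alpha}y_i$. Since $\ln(d+2)\le C\ln\ln m$, scaling $\Phi$ down gives the stated level. ∎

### B.4. Proof of Theorem 5.3

**(i)** We smooth the maximum example of Foster and Rakhlin (2019). Let $\varphi_0$ be the conjunction for the all-zero pattern on $[c]$. By (10), the rule $\Phi=\delta(1-\varphi_0)$ belongs to $\mathcal S^c_\alpha$ for $\delta=\kappa(\ln c)^{-\alpha}$.

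For $y\in\{0,1\}^c$, choose $w_j=y_je_j$. The output at $e_i$ is then $\delta y_i$. Apply Lemma A.3.

**(ii)** We use Grothendieck's inequality with Krivine's constant (see Pisier, 2012). It states that if a real matrix $H$ satisfies $|u^\top Hv|\le\|u\|_\infty\|v\|_\infty$ for all $u,v$, then $|\sum_{j,k}H_{jk}\langle w_j,w_k\rangle|\le2$ for all vectors $w_j$ in a Euclidean unit ball.

Let $F(x)=\Phi(\langle w_1,x\rangle,\dots,\langle w_c,x\rangle)$ on $\mathbb R^d$, and let $G$ be a standard Gaussian vector. If $\Phi$ is smooth, Grothendieck's inequality applied to its Hessian bounds the Laplacian of $F$ by $2$ in absolute value. The heat equation then gives
$$|\mathbb EF(x+\sigma G)-F(x)|\le\sigma^2.\tag{11}$$
Mollification preserves both gradient bounds and converges uniformly. So (11) holds for every $\Phi\in\mathcal S_1^c$.

Put $\Lambda_x=\exp(\langle G,x\rangle/\sigma-\|x\|_2^2/(2\sigma^2))$. For $\|x\|_2\le1$,
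$$\mathbb EF(x+\sigma G)=\mathbb E[F(\sigma G)\Lambda_x],\qquad\mathbb E\Lambda_x^2\le e^{1/\sigma^2}.$$
The function $F$ is $1$-Lipschitz in Euclidean norm, and $F(0)=0$. For $\sigma\le1$, the Gaussian Poincaré inequality and (11) give $\mathbb EF(\sigma G)^2\le\sigma^2+\sigma^4\le2$.

Thus every $F$ is within $\sigma^2$ of a linear functional of $\Lambda_x\in L_2$ with norm at most $\sqrt2$. The standard bound for linear classes yields
$$\widetilde{\mathfrak R}_n(\mathcal S_1\circ\mathcal G_d)\le\sigma^2+\sqrt{2/n}\;e^{1/(2\sigma^2)}.$$
Take $\sigma^2=2/\ln n$ to obtain (ii). The final assertion follows from (ii) and from (i) with $c=d=n$. ∎
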